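# Counting Linear Regions of Deep ReLU Networks in Quasi-Polynomial Time When Every Neuron Has Few Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting the linear regions of a ReLU network is intractable in general. We ask whether having few regions helps, and show that the answer depends on which of the six common definitions is used. Suppose that the preactivation of every neuron, including the output, has at most $K$ *convex* regions. Then the open connected, closed connected, and affine regions can be counted in time quasi-polynomial in $K$ and the encoding size, for arbitrary depth and input dimension. Under the Exponential Time Hypothesis, polynomial time is impossible, and even quasi-polynomial time is impossible if $K$ only bounds connected or affine regions. The same threshold appears when the weights are hidden. A function with $K$ convex regions and rational pieces can be reconstructed exactly from value and equivalence queries in time $K^{O(\log K)}$ times a polynomial in the dimension and bit size. With $K$ connected regions, $2^{\Omega(K)}$ queries can be necessary.

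## 1 Introduction

A ReLU network computes a continuous piecewise linear (CPWL) function, and its number of linear regions is widely used to measure how complicated this function is [20]. If the measure is meaningful, networks with few regions should be easier to analyze than others.

Stargalla, Hertrich, and Reichman [1] identified six inequivalent definitions of a linear region and proved that counting is hard for all of them. They asked for algorithms that exploit a small number of regions, and for the complexity of counting under other parameterizations and definitions.

Two observations limit what is possible. First, a bound on the regions of the *output function* alone is useless, because it is NP-hard to decide whether there is more than one [1]. Second, a bound on the *activation* regions allows enumeration but is very restrictive. A first layer of rank $n$ already creates $2^n$ of them, so enumeration takes exponential time on every network for $\max(x_1,\dots,x_n)$.

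We therefore bound the number of regions of the function computed at each neuron. Let $\kappa_j(N)$ be the largest number of regions, according to Definition $j$, of a preactivation in $N$, including the output. For example, the network that computes $\max(x_1,\dots,x_n)$ as a running maximum has at most $n$ convex regions per neuron.

### 1.1 Our Contributions

| $K$ bounds the number of | Counting connected and affine regions from the weights ($K$ per neuron) | Reconstruction from queries ($K$ for the output only) |
|---|---|---|
| activation regions (Def. 1, 2) | polynomial (folklore) | quasi-polynomial |
| convex regions (Def. 3) | quasi-polynomial; not polynomial under ETH | quasi-polynomial |
| connected or affine regions (Def. 4–6) | not quasi-polynomial under ETH | $2^{\Omega(K)}$ queries in the worst case |

**Counting with few convex regions per neuron.** Theorem 4.3 counts the open connected, closed connected, and affine regions of any rational network $N$ with $s$ neurons in time
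$$\operatorname{poly}(\langle N\rangle)\cdot 2^{O(\log^4(s\,\kappa_3(N)+2))}.$$
Equivalence and verification over full-dimensional polyhedra can be decided similarly. We assume nothing about depth, dimension, or general position. The algorithm is not given the convex regions and does not find them. It only uses their existence.

**Lower bounds.** Under the Exponential Time Hypothesis (ETH), the running time cannot be made polynomial (Theorem 5.1). If $\kappa_3$ is replaced by $\kappa_4$, $\kappa_5$, or $\kappa_6$, it cannot be quasi-polynomial either (Theorem 5.2). Both results hold already for deciding whether the output has more than one region.

**Counting and reconstruction using queries.** With value and equivalence queries, no assumption on the hidden neurons is needed. Theorem 6.1 reconstructs every function with $K$ convex regions and rational pieces in quasi-polynomial time, whatever the size and depth of the network behind it. Theorem 6.2 shows unconditionally that this fails for connected regions.

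### 1.2 Related work

The closest work is [1], which strengthens hardness results of Wang [2] and gives polynomial-space algorithms with exponential running time. Exact methods such as [3, 4, 5] go through the activation regions. Froese et al. [6] prove W[1]-hardness with respect to the input dimension. Equivalence is decidable in polynomial time for one hidden layer [1] and for generic three-layer bottleneck networks [7]. We know of no earlier subexponential counting algorithm in terms of $\kappa_3$.

Functions with few convex regions have small networks [8], but the construction needs the regions as input. Query algorithms are known for one hidden layer under Gaussian inputs [9], for certain two-hidden-layer networks in general position [10], and for polyhedra and well-separated unions of polyhedra [11]. In Section 6 we use the standard idea from this literature of locating hyperplanes by binary search. Boolean and axis-parallel analogues of Theorem 6.1 are due to Bshouty [12] and Beimel et al. [13]. These run in polynomial time and use the product structure of the domain.

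Our method adapts several known ideas. Iterated jumps of functions on a hyperplane arrangement go back to Varchenko and Gelfand [14]. Branching so that a constant fraction of the terms disappears is the idea of Fredman and Khachiyan [15]. The height in Lemma 3.3 is modeled on the rank of Ehrenfeucht and Haussler [16]. Chattopadhyay, Dahiya, and Lovett [17] use related adaptive restrictions for sparse polynomials on the Boolean cube.

## 2 Preliminaries

**Networks and CPWL functions.** Let $\sigma(x)=\max(0,x)$. Networks are layered and have rational weights and one output. We write $f_N:\mathbb R^n\to\mathbb R$ for the computed function and $\langle N\rangle$ for the encoding size.

A *polyhedral complex* is a finite family of polyhedra, closed under taking faces, in which any two members intersect in a common face. It is *compatible* with $f$ if it covers $\mathbb R^n$ and $f$ is affine on each member. The *cells* of a hyperplane arrangement are the components of its complement.

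A *piece* of $f$ is an affine function that agrees with $f$ on a nonempty open set. The pieces of $f_N$ have encoding size $\operatorname{poly}(\langle N\rangle)$ [1, Section 6]. Let $\mathcal H(f)$ be the set of hyperplanes $\{\ell=\ell'\}$, where $\ell,\ell'$ are pieces. By continuity, $f$ is affine on each cell of $\mathcal H(f)$. Where $f$ is locally affine, $Df(x)\in\mathbb R^{n+1}$ denotes the coefficient vector of the piece at $x$.

**Linear regions.** We use the numbering of [1].

1. $R_1$ counts activation patterns.
2. $R_2$ counts activation patterns that occur on a full-dimensional set.
3. $R_3$, the number of *convex regions*, is the least number of full-dimensional polyhedra in a compatible complex.
4. $R_4$ counts *open connected regions*, the maximal open connected sets on which $f$ is affine.
5. $R_5$ counts *closed connected regions*. These are the components with nonempty interior of the sets $\{f=\ell\}$, where $\ell$ is a piece.
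6. $R_6$ counts *affine regions*, or equivalently pieces.

We use two facts from [1, Section 3]. First, $R_6\le\dots\le R_1$. Second, if $f$ is affine on each of $p$ open connected sets with dense union, then $R_4(f)\le p$.

For a hidden or output neuron $v$, let $N_v$ consist of the layers before $v$, with the preactivation $g_v$ as output. We set $\kappa_j(N)=\max_v R_j(N_v)$.

For $j\le2$ we have $\kappa_j=R_j$, and counting is easy. Adding one neuron at a time, linear programming lists the closures $P$ of all full-dimensional activation regions in time $\operatorname{poly}(\langle N\rangle,R_2)$. The numbers $R_4,R_5,R_6$ can then be read off from the pairwise intersections of the polyhedra $P\cap\{f=\ell\}$.

**Polyhedral sums.** A statement holds *generically* on an affine space $L$ if it holds outside finitely many proper affine subspaces. We identify functions that agree generically.

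A *polyhedral sum* on $L$ is a function $\varphi=\sum_{i=1}^t c_i\mathbf 1_{P_i}$ with polyhedra $P_i\subseteq L$ and scalar or vector coefficients $c_i$. Its *length* is $t$. Its *width* $w\ge1$ bounds the number of inequalities per polyhedron. It is *explicit* if all data are rational and given. Under products, lengths multiply and widths add.

We can also take limits. Let $L'\subseteq L$ be a rational affine subspace, and let $u$ be a direction in $L$ that is not parallel to any hyperplane of the sum containing $L'$. Then $x\mapsto\lim_{\varepsilon\downarrow0}\varphi(x+\varepsilon u)$ is an explicit sum on $L'$ of no greater length or width. Indeed, $u$ decides the inequalities whose hyperplane contains $L'$, and the other inequalities are kept.

**Generic points.** Given a rational, relatively open polyhedron $D$ and a bound $\beta$, we can find in time $\operatorname{poly}(\langle D\rangle,\beta)$ a point of $D$ that avoids every hyperplane of encoding size at most $\beta$ not containing $D$. We find a point by linear programming and add $\varepsilon b_1+\varepsilon^2b_2+\cdots$, where the $b_i$ form a basis of the directions of $D$. In all such computations, a "small" $\varepsilon$ can be taken with polynomially many bits.

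## 3 Signed sums of polyhedra

Fix an arrangement $\mathcal H$ of $m$ hyperplanes in $\mathbb R^n$, each of encoding size at most $\beta$. An *$\mathcal H$-step function* is a function that is constant on each cell.

**Proof idea.** A hyperplane offers three ways to simplify a sum: restrict to one side, restrict to the other side, or take the jump across it. A convex set survives at most two of these operations, so one of them removes a third of the terms. We show that a step function can be rebuilt from *any* choice of one operation per hyperplane.

### 3.1 Restrictions and jumps

We define a tree of *nodes*. Each node $\nu$ has a nonempty, relatively open, convex domain $D_\nu$ with affine hull $L_\nu$. The root has domain $\mathbb R^n$.

A *cut* of $\nu$ is a hyperplane $C$ of $L_\nu$ that meets $D_\nu$ and has the form $H\cap L_\nu$ with $H\in\mathcal H$. Denote its open sides in $L_\nu$ by $C^+$ and $C^-$. Each cut gives three children $\nu C^+$, $\nu C^-$, $\nu C^0$ with domains $D_\nu\cap C^+$, $D_\nu\cap C^-$, $D_\nu\cap C$. There are at most $(3m+1)^r$ nodes of depth at most $r$.

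For a polyhedral sum $\varphi$, define $\varphi_\nu$ on $D_\nu$ recursively. At the root it is $\varphi$. At $\nu C^\pm$ it is the restriction of $\varphi_\nu$. At $\nu C^0$ it is the *jump* $\varphi_\nu^+-\varphi_\nu^-$, where $\varphi^\pm_\nu$ are the limits from the two sides.

Suppose the path to $\nu$ takes $k$ jumps, along $\mathbb R^n=L_0\supset\dots\supset L_k=L_\nu$. Let $u_i$ be a direction in $L_{i-1}$ pointing to the positive side of $L_i$. By induction, for small $\varepsilon>0$,
$$\varphi_\nu(x)=\sum_{e\in\{\pm1\}^k}e_1\cdots e_k\;\varphi\Big(x+\sum_{i=1}^k e_i\,\varepsilon^{k+1-i}u_i\Big).\tag{1}$$
If $\varphi$ is a step function for some arrangement, then (1) holds at every $x\in D_\nu$ that avoids those of its hyperplanes that do not contain $L_\nu$. Each point on the right lies strictly on one side of every hyperplane containing $L_\nu$, and this side depends on $e$ but not on $x$. In particular, if $\varphi$ is an $\mathcal H$-step function, then $\varphi_\nu$ is locally constant away from the cuts of $\nu$.

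For a list $\mathcal F$ of full-dimensional polyhedra, we define lists $\mathcal F_\nu$ of polyhedra that span $L_\nu$ and meet $D_\nu$. The root gets $\mathcal F$. The child $\nu C^\pm$ gets the members of $\mathcal F_\nu$ that meet its domain. The child $\nu C^0$ gets $F\cap C$ for every $F\in\mathcal F_\nu$ that meets only one of the sets $D_\nu\cap C^\pm$, provided that $F\cap C$ spans $C$ and meets $D_\nu$.

**Lemma 3.1.** *Let $C$ be a cut of $\nu$.*

(a) $|\mathcal F_{\nu C^+}|+|\mathcal F_{\nu C^-}|+|\mathcal F_{\nu C^0}|\le2|\mathcal F_\nu|$.

(b) *Every member of $\mathcal F_{\nu C^0}$ is a facet of a member of $\mathcal F_\nu$. If a generic $x\in D_\nu\cap C$ lies in $F\in\mathcal F_\nu$, then either $x$ is in the relative interior of $F$, or $F$ contributes $F\cap C$ to $\mathcal F_{\nu C^0}$.*

(c) *If $\varphi$ is a sum over the polyhedra in $\mathcal F$, then at every node $\lambda$ the function $\varphi_\lambda$ is a sum over $\mathcal F_\lambda$. In particular, $\mathcal F_\lambda=\emptyset$ implies $\varphi_\lambda=0$.*

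*Proof.* Part (a) holds by construction.

For (b), suppose first that $F$ meets both sides. Then $C$ contains no facet of $F$, so a generic point of $C$ is not on the relative boundary of $F$. Now suppose that $F$ meets $D_\nu\cap C$ and only one of the sets $D_\nu\cap C^\pm$. Since $F$ is convex and $D_\nu$ is relatively open, $F$ lies on one closed side of $C$. Thus $F\cap C$ is a proper face. Either it is a facet and is contributed, or generic points of $C$ avoid it.

By (b), the jump of $\mathbf 1_F$ is $\pm\mathbf 1_{F\cap C}$ if $F$ contributes, and zero otherwise. This gives (c) by induction. ∎

### 3.2 Rebuilding a function

A *scheme* is a finite subtree, containing the root, whose nodes are labeled as *inner nodes* or *leaves*. For every cut of an inner node, it contains exactly one of the three children, called the *selected* child. Leaves have no children in the scheme. A scheme of depth $r$ has at most $(m+1)^r$ nodes. It is *valid* for $\varphi$ if $\varphi_\lambda=0$ at every leaf $\lambda$.

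**Lemma 3.2.** *Given a scheme of depth $r$, we can compute in polynomial time an arrangement $\mathcal G\supseteq\mathcal H$, signs $\eta_\nu$, polyhedra $V_\nu\subseteq\mathbb R^n$, points $a_\nu\in D_\nu$, and projective maps $\pi_\lambda$ such that, for every $\mathcal H$-step function $\varphi$ and every $x$ avoiding $\mathcal G$,*
$$\varphi(x)=\sum_{\nu\text{ inner}}\eta_\nu\,\varphi_\nu(a_\nu)\,\mathbf 1_{V_\nu}(x)+\sum_{\lambda\text{ leaf},\ x\in V_\lambda}\eta_\lambda\,\varphi_\lambda(\pi_\lambda(x)).\tag{2}$$
*The points $a_\nu$ and $\pi_\lambda(x)$ avoid the cuts of their nodes. Each $V_\nu$ is described by at most $(r+1)(m+1)$ inequalities with hyperplanes in $\mathcal G$. Each hyperplane, point, and map has encoding size $\operatorname{poly}(n,\beta,r)$.*

*Proof.* Fix an inner node $\nu$. Let $\nu_1,\dots,\nu_p$ be its selected children that restrict to open sides $G_1,\dots,G_p$. Let $C_1,\dots,C_q$ be the cuts for which the jump is selected. The set $Q=D_\nu\setminus\bigcup_i\overline{G_i}$ is convex, and every cut that meets $Q$ is one of the $C_j$.

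Choose $a=a_\nu\in D_\nu$ avoiding all cuts, with $a\in Q$ if $Q\neq\emptyset$. If $C_j$ separates $a$ from $x$, let $p_j(x)$ be the point where the segment $[a,x]$ meets $C_j$. Put $\eta_j=1$ if $a\in C_j^-$, and $\eta_j=-1$ otherwise. Adding up the jumps along the segment gives
$$\varphi_\nu(x)=\begin{cases}\varphi_{\nu_i}(x)&\text{if }x\in G_i\setminus\bigcup_{i'<i}G_{i'},\\[2pt] \varphi_\nu(a)+\sum_{j:\ C_j\text{ separates }a,x}\eta_j\,\varphi_{\nu C_j^0}(p_j(x))&\text{if }x\in Q.\end{cases}$$
This holds whenever $x$ avoids the cuts of $\nu$ and each $p_j(x)$ avoids the cuts of $\nu C_j^0$, because the segment then crosses one cut at a time.

Substituting this identity recursively yields (2). For each node $\nu$, let $\pi_\nu$ be the composition of the projections along its path. The set $V_\nu$ collects the conditions under which its term appears, and is empty if the term never appears. Each level contributes at most $m+1$ conditions, each of which prescribes a side of a cut.

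These conditions are linear in $x$. Write a cut as $\{h=0\}$ with $h(a)<0$. In homogeneous coordinates, the projection is the linear map $x\mapsto h(x)a-h(a)x$. Its homogenizing coordinate $h(x)-h(a)$ is positive where the projection is used, so linear inequalities pull back to linear inequalities. The projection fixes the cut pointwise, so a functional that is nonzero on the cut pulls back to a nonzero functional.

Let $\mathcal G$ consist of the pullbacks under $\pi_\nu$ of the cuts of all nodes $\nu$ of the scheme. Away from $\mathcal G$, all substitutions are justified, and strict inequalities may be replaced by weak ones. Linear programming gives each $a_\nu$ with size $\operatorname{poly}(n,\beta)$. Each $\pi_\nu$ is a product of at most $r$ matrices of such size. ∎

The next lemma finds a shallow scheme without knowing the polyhedra. Let $M$ be a finite set of *marked* nodes. Define the *height* $\rho(\nu)=0$ for $\nu\notin M$, and
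$$\rho(\nu)=1+\max_{C}\ \min\{\rho(\nu C^+),\rho(\nu C^-),\rho(\nu C^0)\}\quad\text{for }\nu\in M,$$
where an empty maximum is $0$. The scheme $S(M)$ starts at the root, treats marked nodes as inner nodes and unmarked nodes as leaves, and always selects a child of least height. Heights strictly decrease along its paths, so its depth is at most $\rho(\mathrm{root})$.

**Lemma 3.3.** *Suppose that some list $\mathcal F$ of $K\ge1$ polyhedra satisfies $\mathcal F_\nu\ne\emptyset$ for all $\nu\in M$. Then $\rho(\mathrm{root})\le1+\log_{3/2}K$.*

*Proof.* We show that $|\mathcal F_\nu|\ge(3/2)^{\rho(\nu)-1}$ for all $\nu\in M$, starting from the deepest nodes. This is clear if $\rho(\nu)=1$. Otherwise, some cut has three marked children of height at least $\rho(\nu)-1$. Lemma 3.1(a) then gives $2|\mathcal F_\nu|\ge3\,(3/2)^{\rho(\nu)-2}$. ∎

### 3.3 Testing for zero

**Lemma 3.4.** *Given an explicit sum $\varphi$ of length $t$ and width $w$, we can compute the linear span of its generic values in time $\operatorname{poly}(\langle\varphi\rangle)\cdot(2w)^{O(\log t)}$. In particular, we can decide whether $\varphi=0$.*

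*Proof.* Let $\mathcal H$ consist of the hyperplanes of the sum, and let $\mathcal F$ be the list of its full-dimensional polyhedra. Build a scheme by always selecting the child with the shortest list. A node becomes a leaf when its list is empty. By Lemma 3.1, the scheme is valid for $\varphi$ and has depth at most $1+\log_{3/2}t$.

The list selected for a cut $C$ is no longer than $\mathcal F_{\nu C^0}$. Each polyhedron has at most $w$ facets, so $\sum_C|\mathcal F_{\nu C^0}|\le w|\mathcal F_\nu|$. Hence there are at most $w^it$ inner nodes at depth $i$. Their cuts and lists can be computed by linear programming.

By (2), every generic value of $\varphi$ is a linear combination of the vectors $\varphi_\nu(a_\nu)$. By (1), each of these vectors is a signed sum of $\operatorname{poly}(t)$ generic values of $\varphi$. So they can be computed and have the required span. ∎

To apply the lemma on a domain $D_\nu$, we choose coordinates on $L_\nu$ and multiply by the indicator of $\overline{D_\nu}$.

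## 4 Counting regions: few convex regions per neuron

**Proof idea.** We pass an explicit sum through the network and compress it at every neuron. It is not enough to compress $Dg$. Applying the ReLU requires the indicator function of each piece, and counting connected regions requires indicator functions that we cannot yet evaluate. We therefore construct one scheme that is valid for *all* functions that are constant on the regions of $g$. To do so, we mark the nodes along which $g$ bends at every jump. Each such node is witnessed by a face of the unknown optimal complex, so the scheme is shallow.

Let $\Omega(g)$ be the space of real functions that are constant on each open connected region of $g$. Its dimension is $R_4(g)$. For a piece $\ell$, let $\chi_{g,\ell}\in\Omega(g)$ be the indicator of $\{Dg=\ell\}$, and put $\chi_g=(\chi_{g,\ell})_\ell$.

A *presentation* of $g$ consists of an explicit sum for $Dg$, of length $t$ and width $w$, and an arrangement $\mathcal H$ of $m$ hyperplanes on whose cells $g$ is affine. Every $\omega\in\Omega(g)$ is then an $\mathcal H$-step function. The presentation has *order* $\Lambda\ge1$ if
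$$m,\ w,\ R_3(g)\le2^\Lambda\qquad\text{and}\qquad t\le2^{\Lambda^2}.$$
Our algorithms need not know $\Lambda$ or $R_3(g)$.

### 4.1 One scheme for all regions

**Lemma 4.1.** *Given a presentation of $g$ of order $\Lambda$, we can compute a scheme of depth $r\le1+\log_{3/2}R_3(g)$ that is valid for every $\omega\in\Omega(g)$. The running time is $2^{O(\Lambda^4)}$ times a polynomial in the input size.*

*Proof.* For an intersection $L$ of hyperplanes of $\mathcal H$, a *chamber of $L$* is a cell of the subarrangement of hyperplanes containing $L$. If $L$ has codimension at most $r$, it has at most $(m+1)^r$ chambers, and they can be listed by linear programming.

Let $C$ be a cut of $\nu$, and write $L=L_\nu$. For a chamber $A$ of $C$ and a generic $x\in C$, let $D^Ag(x)$ be the value of $Dg$ on $A$ near $x$. As a limit of $Dg$, this is an explicit sum on $C$. Define
$$b(x)=\sum_{A,A'}\big\|D^Ag(x)-D^{A'}g(x)\big\|^2,$$
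where the sum runs over pairs of chambers of $C$ that lie in a common chamber of $L$. Thus $b(x)=0$ if and only if, near $x$, the function $Dg$ is constant on each chamber of $L$.

Now define nonnegative sums $\mu_\nu$ on $D_\nu$. At the root, $\mu=1$. At $\nu C^\pm$ we restrict $\mu_\nu$. At a jump we set
$$\mu_{\nu C^0}=(\mu_\nu^++\mu_\nu^-)\cdot b.$$
We prove two claims by induction. Both are immediate at the root and under restrictions, so we only treat jumps.

*Claim A. For $\omega\in\Omega(g)$ and generic $x\in D_\nu$, if $\mu_\nu(x)=0$, then $\omega_\nu(x)=0$.*

Suppose that $\mu_{\nu C^0}(x)=0$. If $\mu_\nu^+(x)=\mu_\nu^-(x)=0$, then both limits of $\omega_\nu$ vanish by induction. Otherwise $b(x)=0$. Let $Z$ be a small open ball around $x$. For each chamber $A$ of $L$, the set $Z\cap A$ is open and convex, and $g$ is affine on it. Hence $\omega$ is constant on $Z\cap A$. By (1), for generic $y\in L$ near $x$, the value $\omega_\nu(y)$ is a signed sum of these constants, and the chambers involved do not depend on $y$. So $\omega_\nu$ has no jump at $x$.

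Let $\mathcal P$ be a compatible complex with $R_3(g)$ full-dimensional polyhedra, and let $\mathcal F$ be the list of these polyhedra. By Lemma 3.1(b), every member of every $\mathcal F_\nu$ belongs to $\mathcal P$.

*Claim B. For generic $x\in D_\nu$, if $\mu_\nu(x)>0$, then $x$ lies in a member of $\mathcal F_\nu$.*

Suppose that $\mu_{\nu C^0}(x)>0$. Then $\mu_\nu$ is positive on one side of $C$ near $x$. By induction and closedness, $x$ lies in some $F\in\mathcal F_\nu$. By Lemma 3.1(b), it suffices to show that $x$ is not in the relative interior of $F$.

Assume that it is. Every $P\in\mathcal P$ containing $x$ meets $F$ in a face of $F$ that contains $x$, so $P\supseteq F$. Every inequality of $P$ that is tight at $x$ is then tight on $F$, and hence on $L$. Therefore, near $x$, all polyhedra of $\mathcal P$ are invariant under translations along $L$, and so is $Dg$.

Take chambers $A,A'$ of $C$ in a common chamber of $L$, and directions $u,u'$ pointing from $x$ into them. Let $v$ be a short vector parallel to $L$ but not to $C$. For $\varepsilon$ much smaller than $\|v\|$, the points $x+v+\varepsilon u$ and $x+v+\varepsilon u'$ lie in the same cell of $\mathcal H$. Thus
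$$D^Ag(x)=Dg(x+v+\varepsilon u)=Dg(x+v+\varepsilon u')=D^{A'}g(x).$$
This gives $b(x)=0$, a contradiction.

*The algorithm.* For $r=1,2,\dots$, use Lemma 3.4 to compute the set $M_r$ of nodes of depth at most $r$ with $\mu_\nu\ne0$. Stop as soon as the root has height at most $r$ with respect to $M_r$, and return $S(M_r)$. By Claim B and Lemma 3.3, this happens for some $r\le1+\log_{3/2}R_3(g)$. The leaves are unmarked and have depth at most $r$, so $\mu_\lambda=0$ at every leaf. By Claim A, the scheme is valid for all of $\Omega(g)$.

Since $r=O(\Lambda)$, we examine $2^{O(\Lambda^2)}$ nodes. Each $\mu_\nu$ has width at most $2rw=2^{O(\Lambda)}$ and length at most $\big(8t^2(m+1)^{2r}\big)^r=2^{O(\Lambda^3)}$. Lemma 3.4 gives the stated running time. ∎

### 4.2 From the scheme to the number of regions

**Lemma 4.2.** *Within the same time bound, we can compute the following.*

(a) *The pieces of $g$, and an explicit sum for $\chi_g$ of length at most $(m+1)^r$ and width at most $(r+1)(m+1)$. Its inequalities have encoding size $\operatorname{poly}(n,\beta,r)$, and its coefficients have integer entries of absolute value at most $2^r$.*

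(b) *The numbers $R_4(g)$, $R_5(g)$, and $R_6(g)$.*

*Proof.* By Lemmas 3.2 and 4.1, every $\omega\in\Omega(g)$ satisfies
$$\omega=\sum_{\nu\text{ inner}}\eta_\nu\,\omega_\nu(a_\nu)\,\mathbf 1_{V_\nu}.\tag{3}$$
For $\omega=\chi_{g,\ell}$, we obtain the coefficients from (1) by evaluating $Dg$ on at most $2^r$ cells of $\mathcal H$ per node. Every piece $\ell$ occurs in one of these evaluations, since otherwise (3) would give $\chi_{g,\ell}=0$. This proves (a) and yields $R_6$.

*Open connected regions.* Put $\Psi=(\mathbf 1_{V_\nu})_{\nu\text{ inner}}$. By (3), every element of $\Omega(g)$ has the form $c^\top\Psi$. We determine which vectors $c$ give elements of $\Omega(g)$.

Both $\Psi$ and $\chi_g$ are step functions for the arrangement $\mathcal G$ of Lemma 3.2. An open connected set stays connected when finitely many affine subspaces of codimension two are removed. Hence two cells of $\mathcal G$ lie in the same region exactly when they are joined by a chain of facet-adjacent cells with the same piece. It follows that $c^\top\Psi\in\Omega(g)$ if and only if, on every $G\in\mathcal G$, the vector $c$ is orthogonal to all generic values of
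$$\big((\chi_g^+)^\top\chi_g^-\big)\cdot(\Psi^+-\Psi^-).$$
Here the superscripts denote the limits from the two sides of $G$.

Let $W'$ be the span of all these values, and let $W\supseteq W'$ be the span of the generic values of $\Psi$. Lemma 3.4 computes both spaces, since there are $2^{O(\Lambda^2)}$ sums, each of length $2^{O(\Lambda^2)}$ and width $2^{O(\Lambda)}$. The map $c\mapsto c^\top\Psi$ sends $W'^\perp$ onto $\Omega(g)$ and has kernel $W^\perp$. We obtain a basis of $\Omega(g)$ and
$$R_4(g)=\dim W-\dim W'.$$

*Closed connected regions.* Fix a piece $\ell$. The function $|g-\ell|$ is affine on each closed cell $P$ of $\mathcal H(g)$. Its minimum on a nonempty face of $P$ is the value of a linear program. We can therefore choose $\delta>0$, of polynomial encoding size, such that each of these minima is either $0$ or greater than $\delta$.

The sets $Z_0=\{g=\ell\}$ and $Z_\delta=\{|g-\ell|<\delta\}$ are covered by the convex, relatively closed sets $P\cap Z_0$ and $P\cap Z_\delta$, respectively. By the choice of $\delta$, the two covers have the same nonempty members and the same intersecting pairs. So inclusion gives a bijection between the components of $Z_0$ and those of $Z_\delta$.

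Let $g_\ell=\sigma(|g-\ell|-\delta)$. The number $\delta$ is not a local maximum value of $|g-\ell|$, since otherwise this function would equal $\delta$ on a whole face. Thus $Z_\delta$ is the interior of $\{g_\ell=0\}$, and its components are open connected regions of $g_\ell$. Consequently, the number of components of $Z_0$ with nonempty interior is
$$\dim\{\omega\cdot\chi_{g,\ell}:\ \omega\in\Omega(g_\ell)\}.\tag{4}$$

Subdividing an optimal complex for $g$ along $g-\ell=\pm\delta$ shows that $R_3(g_\ell)\le3R_3(g)$. Moreover,
$$Dg_\ell=\sum_{\ell'}\chi_{g,\ell'}\cdot D\sigma(|\ell'-\ell|-\delta).$$
Together with $\mathcal H(g)$ and the hyperplanes $\{\ell'-\ell=\pm\delta\}$, this is a presentation of order $O(\Lambda)$. We compute a basis $\omega_1,\dots,\omega_p$ of $\Omega(g_\ell)$ as above. Lemma 3.4, applied to $(\omega_1,\dots,\omega_p)\cdot\chi_{g,\ell}$, then gives (4). Summing over $\ell$ yields $R_5(g)$. ∎

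### 4.3 Networks of arbitrary depth

**Theorem 4.3.** *There is a deterministic algorithm that, given a ReLU network $N$ with $s$ neurons, computes $R_4(N)$, $R_5(N)$, and $R_6(N)$ in time*
$$\operatorname{poly}(\langle N\rangle)\cdot2^{O(\log^4(s\,\kappa_3(N)+2))}.$$

*Proof.* Let $K=\kappa_3(N)$. We process the neurons layer by layer. For each neuron $v$, we construct a presentation of $g_v$ and apply Lemma 4.2(a). In the first layer, $g_v$ is affine. In later layers, $g_v=c_v+\sum_u c_{uv}\,\sigma(g_u)$, so
$$Dg_v=(0,c_v)+\sum_uc_{uv}\sum_{\ell\text{ piece of }g_u}\ell\cdot\mathbf 1_{\{\ell>0\}}\cdot\chi_{g_u,\ell}.\tag{5}$$
As the arrangement, we take the union of the $\mathcal H(g_u)$ and the hyperplanes $\{\ell=0\}$ in (5).

Each $g_u$ has at most $K$ pieces. Hence the arrangement has at most $m=2sK^2$ hyperplanes, each of encoding size $\operatorname{poly}(\langle N\rangle)$. Also, $r\le1+\log_{3/2}K$. The bounds in Lemma 4.2(a) depend only on these quantities and not on the input sum, so they do not grow from layer to layer.

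Therefore (5) has length at most $1+sK(m+1)^r$ and width at most $(r+1)(m+1)+1$. Every presentation thus has order $O(\log(sK+2))$. At the output neuron, we apply Lemma 4.2(b). ∎

**Corollary 4.4.** *Equivalence of two networks can be decided within the bound of Theorem 4.3, where each parameter is the larger of its two values. Given a rational $\theta$ and a full-dimensional rational polyhedron $P$ with $p$ inequalities, the same holds for deciding whether $f_N\le\theta$ on $P$, with $s+p$ in place of $s$ and the total input size in place of $\langle N\rangle$.*

*Proof.* Apply Lemma 3.4 to $Df_N-Df_{N'}$, or to $\sum_\ell\chi_{f_N,\ell}\,\mathbf 1_{\{\ell>\theta\}}\mathbf 1_P$, respectively. By continuity, it suffices to consider generic points. ∎

## 5 Counting regions: lower bounds

For Definitions 3–6, a network has exactly one region if and only if $f_N$ is affine. We prove lower bounds for deciding this. By the sparsification lemma [18], ETH implies that, for some $\gamma>0$, 3-SAT with $q$ clauses cannot be solved in time $O(2^{\gamma q})$.

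Both reductions start with a standard grouping step. Split the clauses into $k$ groups of at most $\lceil q/k\rceil$ clauses. Let $V_i$ be the set of consistent ways to choose one literal from each clause of group $i$, so that $|V_i|\le3^{\lceil q/k\rceil}$. On the disjoint union $V$ of the $V_i$, join two choices by an edge if they contain complementary literals.

The formula is satisfiable if and only if the graph $(V,E)$ has an *independent transversal*, that is, an independent set with one vertex in each $V_i$. We may assume that $E$ and all $V_i$ are nonempty. For $x\in\mathbb R^V$, put $y_i(x)=\max_{v\in V_i}x_v$.

**Theorem 5.1.** *Assuming ETH, no algorithm decides whether $f_N$ is affine in time $z^{o(\log z)}$, where $z=\langle N\rangle+\kappa_3(N)$.*

*Proof.* Take $k=\lceil\sqrt q\rceil$ and $c(x)=\max\big(0,\max_{uv\in E}(x_u+x_v)\big)$. Expanding the minimum of the numbers $\max(c,y_i)$ by inclusion–exclusion gives
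$$f:=\sigma\big(\min_iy_i-c\big)=-\sum_{S\subseteq[k]}(-1)^{|S|}\max\big(\{c\}\cup\{y_i:i\in S\}\big).\tag{6}$$

Given an independent transversal, set $x=1$ on it and $x=-1$ elsewhere. Then $f(x)=1$. Conversely, if $f(x)>0$, each $V_i$ contains a vertex $v$ with $x_v>c\ge0$. An edge between two such vertices would give $c>2c$, so they form an independent transversal. Since $f\ge0$ and $f(0)=0$, the function $f$ is affine exactly when it is zero, that is, when the formula is unsatisfiable.

After repeating terms if necessary, each maximum in (6) has the form $\max(0,\ell_1,\dots,\ell_p)$ with linear $\ell_i$ and $p=|V|+|E|$. We compute it by
$$h_0=0,\qquad h_i=\sigma(h_{i-1})+\sigma(\ell_i-h_{i-1}),$$
passing the input through the layers as $\sigma(x)-\sigma(-x)$. The resulting network $N$ has encoding size $2^{O(\sqrt q)}$. Up to sign, every hidden preactivation is a maximum of at most $p+1$ affine functions, and so has at most $p+1$ convex regions.

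If the formula is unsatisfiable, the output is zero, and hence $z\le2^{O(\sqrt q)}$. The assumed algorithm then stops within $2^{o(q)}$ steps. We run it for $O(2^{\gamma q/2})$ steps and answer "unsatisfiable" exactly if it has stopped and reported that $f_N$ is affine. This contradicts ETH. ∎

**Theorem 5.2.** *Let $j\in\{4,5,6\}$ and $z=\langle N\rangle+\kappa_j(N)$. No algorithm decides whether $f_N$ is affine in time $\operatorname{poly}(z)$ unless $\mathrm P=\mathrm{NP}$, or in time $2^{z^{o(1)}}$ unless ETH fails.*

*Proof.* Take $k=q$. Define $F_i=\min(y_1,\dots,y_i)$, $F=F_k$, $h=\min_{uv\in E}(-x_u-x_v)$, and
$$f=\min\big(\sigma(F),\sigma(h)\big)=\sigma(F)-\sigma\big(\sigma(F)-\sigma(h)\big).$$
If $f(x)>0$, then the positive coordinates of $x$ form an independent set that meets every $V_i$. Conversely, setting $x=1$ on an independent transversal and $x=-2$ elsewhere gives $f(x)>0$. As before, $f$ is affine exactly when the formula is unsatisfiable, and then $f=0$.

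Compute the $y_i$ and $h$ as running maxima and minima, and use $F_i=F_{i-1}-\sigma(F_{i-1}-y_i)$. Pass values through layers by their positive and negative parts. This network has polynomial size. Up to sign, each hidden preactivation is a maximum of polynomially many affine functions or one of
$$F_i,\qquad F_{i-1}-y_i,\qquad\sigma(F),\qquad\sigma(F)-\sigma(h).$$

For $v\in V_1\cup\dots\cup V_i$, let $X_{i,v}$ be the open set where $x_v$ is the strict maximum of its group and every other group among the first $i$ has a coordinate larger than $x_v$. In the coordinates $x_v$ and $x_u-x_v$, this set is a product of lines, an open orthant, and complements of closed orthants. It is therefore connected, and so are its parts with $x_v>0$ and $x_v<0$. For fixed $i$, these sets have dense union, and $F_i=x_v$ on $X_{i,v}$. Thus $R_4(F_i)\le|V|$ and $R_4(\sigma(F))\le2|V|$. Since $F_{i-1}$ and $y_i$ use disjoint variables, $R_4(F_{i-1}-y_i)\le|V|^2$.

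Now let the formula be unsatisfiable, so that $F$ and $h$ are never both positive. Then $\sigma(F)-\sigma(h)$ is affine on each of the following open connected sets:

- $X_{k,v}\cap\{x_v>0\}$, for $v\in V$;
- the convex set where $h>0$ and the minimum in $h$ is attained only by a given edge;
- the convex set $\{y_i<0,\ x_u+x_v>0\}$, for $i\in[k]$ and $uv\in E$.

These sets have dense union. Hence $\kappa_j(N)\le\kappa_4(N)\le\operatorname{poly}(q)$ for unsatisfiable formulas. Running the assumed algorithm with a time limit, as in Theorem 5.1, solves 3-SAT in time $\operatorname{poly}(q)$ or $O(2^{\gamma q})$, respectively. ∎

## 6 Counting regions using queries

We now assume nothing about the network that computes $f$. A *value query* returns $f(x)$ for a rational point $x$. An *equivalence query* submits a ReLU network and returns either "equal" or a rational point where the network differs from $f$.

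**Theorem 6.1.** *Let $f:\mathbb R^n\to\mathbb R$ be CPWL with $R_3(f)\le K$, where $K\ge2$. Suppose that its pieces and all counterexamples are rational, with encoding size at most a known bound $B$. A deterministic algorithm with value and equivalence queries finds a ReLU network computing $f$ in time $\operatorname{poly}(n,B)\cdot K^{O(\log K)}$. It can then compute $R_4(f)$, $R_5(f)$, and $R_6(f)$ in time $\operatorname{poly}(B)\cdot2^{O(\log^4(nK))}$.*

**Proof idea.** We mark a node once we have seen that $(Df)_\nu\ne0$. The first sum in (2) is then a guess for $Df$, and integrating it gives a network. Each counterexample reveals a new hyperplane or a new node to mark.

*Proof.* Call a hyperplane *short* if it has the form $\{\ell=\ell'\}$ for affine functions of encoding size at most $B$. Call a rational point *clear* if it avoids all short hyperplanes. At a clear point $x$, we obtain $Df(x)$ from $n+1$ value queries close to $x$.

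We maintain an arrangement $\mathcal H\subseteq\mathcal H(f)$ and a set $M$ of its nodes with $(Df)_\nu\ne0$. Both are initially empty. Since $Df$ is a sum over at most $K$ polyhedra, Lemmas 3.1(c) and 3.3 show that $S(M)$ always has depth at most $r=1+\log_{3/2}K$.

*Discovering hyperplanes.* Suppose that two clear points $x,y$ in one cell of $\mathcal H$ satisfy $Df(x)\ne Df(y)$. Perturb $y$ so that the segment $[x,y]$ never meets two short hyperplanes at the same point. The crossing points have polynomial encoding size. Binary search on a sufficiently fine grid of clear points therefore finds a subsegment with only one crossing and with different pieces $\ell,\ell'$ at its ends. By continuity, the hyperplane crossed is $\{\ell=\ell'\}$, and it belongs to $\mathcal H(f)\setminus\mathcal H$.

Fix a polynomial-time rule that assigns a clear point to each cell of $\mathcal H$. Let $\psi$ be the $\mathcal H$-step function that agrees with $Df$ at these points. Whenever we evaluate $Df$ at a clear point, we compare the result with $\psi$. If they differ, we discover a hyperplane, add it to $\mathcal H$, and restart with $M=\emptyset$. There are at most $K^2$ restarts. We now describe a round without a restart.

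*The hypothesis.* Apply Lemma 3.2 to $S(M)$ and put
$$h=\sum_{\nu\text{ inner}}\eta_\nu\,\psi_\nu(a_\nu)\,\mathbf 1_{V_\nu}.$$
Choose a basis $b_1,\dots,b_n$ in which no vector is parallel to a short hyperplane or to a hyperplane of $\mathcal G$. The vectors $(1,\tau,\dots,\tau^{n-1})$ for $n$ distinct large integers $\tau$ of polynomial size will do. For $x=\sum_j\xi_jb_j$, let $\Gamma_x$ be the path from $0$ that moves successively by $\xi_1b_1,\dots,\xi_nb_n$. Define $F(x)$ as $f(0)$ plus the line integral of the gradient part of $h$ along $\Gamma_x$.

The line $\sum_{i<j}\xi_ib_i+\tau b_j$ meets $V_\nu$ in the set $\alpha\le\tau\le\alpha'$. Here $\alpha$ is a maximum and $\alpha'$ a minimum of affine functions of $x$, with infinite values for empty families. The signed parameter length of the $j$-th leg inside $V_\nu$ is
$$\sigma\big(\min(\alpha',\xi_j)-\max(\alpha,0)\big)-\sigma\big(\min(\alpha',0)-\max(\alpha,\xi_j)\big).$$
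Thus $F-f(0)$ is a linear combination of $nK^{O(\log K)}$ functions $\sigma(\min_i\ell_i)$, each involving $\operatorname{poly}(K)$ affine functions. We write $F$ as a ReLU network and submit it.

*Using a counterexample.* Suppose that $F(x)\ne f(x)$. Split $\Gamma_x$ at its corners and at its crossings with $\mathcal G$. Since $F(0)=f(0)$, the function $f-F$ takes different values at the ends of some segment. Inside this segment, $h$ is constant and gives the slope of $F$.

Halve the segment repeatedly, keeping different values at its ends, until it contains at most one point on a short hyperplane. Then $f$ is affine on each of at most two parts of the segment, and on one of them its slope differs from that of $F$. Testing clear points just inside both ends gives a point $x'$ avoiding $\mathcal G$ with
$$h(x')\ne Df(x')=\psi(x').$$

By (2), some leaf $\lambda$ satisfies $\psi_\lambda(\pi_\lambda(x'))\ne0$. We find it by trying all leaves. Move $\pi_\lambda(x')$ within $D_\lambda$, without crossing a cut, to a point $y$ that avoids all short hyperplanes not containing $L_\lambda$. The points used in (1) at $y$ are clear, and we evaluate $Df$ at all of them. As there is no restart, $(Df)_\lambda(y)=\psi_\lambda(y)\ne0$. The function $(Df)_\lambda$ is constant near $y$, so we may add $\lambda$ to $M$.

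Every such round marks a new node of depth at most $r$. Including restarts, there are $O\big(K^2(3K^2+1)^r\big)=K^{O(\log K)}$ rounds. Each takes time $\operatorname{poly}(n,B)\cdot K^{O(\log K)}$. Encoding sizes do not accumulate, because each hypothesis is rebuilt from $\mathcal H$ and $M$ alone.

*Counting.* Once $F=f$, the description of $F$ gives an explicit sum for $Df$ of length $nK^{O(\log K)}$ and width $\operatorname{poly}(K)$. Using Lemma 3.4, we find the hyperplanes of this sum across which $Df$ has a nonzero jump. They belong to $\mathcal H(f)$, and $f$ is affine on their cells. This is a presentation of order $O(\log(nK))$, and Lemma 4.2 applies. ∎

Equivalence queries can be replaced by random examples. By Angluin's simulation [19], it suffices to test the $i$-th hypothesis on $\lceil(\ln(1/\delta)+i\ln2)/\varepsilon\rceil$ fresh examples. Hence, for any distribution on rational points of encoding size at most $B$, value queries and examples yield, with probability at least $1-\delta$, a network that agrees with $f$ outside a set of probability $\varepsilon$. The running time is $\operatorname{poly}(n,B,1/\varepsilon,\log(1/\delta))\cdot K^{O(\log K)}$.

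The next theorem shows that convexity is needed. As in Theorem 6.1, the size of the hidden network is unrestricted.

**Theorem 6.2.** *For every $d\ge1$, there is a family of CPWL functions on $\mathbb R^{6d}$, each with $R_4\le6d$ and with coordinate functions as pieces, whose exact reconstruction requires $2^{\Omega(d)}$ value and equivalence queries.*

*Proof.* Given $p:\{0,1\}^d\to\{0,1\}$, define $g:\{0,1\}^{2d}\to\{0,1\}$ in terms of the pairs $(x_i,x_{d+i})$. If some pair is $(1,1)$, set $g(x)=1$. Otherwise, if some pair is $(0,0)$, set $g(x)=0$. The remaining inputs have the form $(b,\mathbf 1-b)$, and we give them the value $p(b)$. The function $g$ is monotone, and so is
$$G(x,y,z)=\Big(g(x)\vee\bigvee_{i=1}^{2d}(x_i\wedge y_i)\Big)\wedge\bigwedge_{i=1}^{2d}(x_i\vee z_i).$$
Identifying assignments with sets of variables, put $f_p(\xi)=\max_{S:\,G(S)=1}\ \min_{v\in S}\xi_v$.

Call a set $S\not\ni v$ *pivotal* for $v$ if $G(S)=0$ and $G(S\cup\{v\})=1$. In this case, $f_p=\xi_v$ on the open cone where the coordinates in $S$ exceed $\xi_v$ and all other coordinates are below $\xi_v$. These cones have dense union. If two pivotal sets for $v$ differ in one element, their cones share a facet and lie in one open connected region.

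To prove $R_4\le6d$, it therefore suffices to connect all pivotal sets for each variable by single changes. The following moves preserve pivotality and end at an assignment that depends only on the variable.

- For $x_i$: set $y_i=1$, then set $z_i=0$, and then raise all remaining variables.
- For $y_i$: necessarily $x_i=1$ and $g(x)=0$. Raise all $z_j$, then lower all other $y_j$, and then lower all other $x_j$.
- For $z_i$: necessarily $x_i=0$. Raise all variables other than $x_i$ and $z_i$.

The value $f_p(\xi)$ is determined by the values of $G$ on the chain of sets $\{u:\xi_u\ge\xi_v\}$. The vectors $(b,\mathbf 1-b)$ form an antichain, so a value query reveals at most one value of $p$. Moreover, $f_p=p(b)$ at the point with $x=(b,\mathbf 1-b)$, $y=\mathbf 0$, and $z=\mathbf 1$.

Choose $p$ uniformly at random, and draw examples uniformly from these $2^d$ points. After at most $2^{d-1}$ examples and value queries, at least half of the values of $p$ are still independent and uniform. Every hypothesis then has expected error at least $1/4$. By Angluin's simulation with $\varepsilon=\delta=1/10$, an exact algorithm with $Q$ queries achieves expected error at most $1/5$ using $O(Q^2)$ examples and value queries. Hence $Q=2^{\Omega(d)}$. ∎

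## 7 Conclusion

Among the six region counts, the number of convex regions is the smallest one that supports quasi-polynomial algorithms in our two settings. For counting from the weights, with a bound at every neuron, this holds under ETH. For reconstruction from queries, with a bound on the output alone, it holds unconditionally.

Several questions remain open. Can the exponent $\log^4$ in Theorem 4.3 be lowered to the $\log^2$ of Theorem 5.1? Is reconstruction from queries possible in polynomial time? Finally, our algorithms use a small compatible complex without computing it. Can one find a compatible complex of quasi-polynomial size under the same assumptions?
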